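# A Short Proof and a Correction of the Generalization Bound for Saliency-Regularized Multi-Task Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Bai and Zhao bound the excess risk of multi-task learning when the tasks share a representation and their predictors have similar input gradients. Bounds of this kind have rested on Maurer's Gaussian chain rule, and through it on the majorizing measure theorem. We show that the inequality of Bai and Zhao is false as printed. We then prove a corrected bound under the same hypotheses, with explicit constants. The proof replaces majorizing measures by three elementary steps: project noisy copies of a maximizer onto the index set, apply Jensen's inequality, and sum geometric series. The corrected bound implies the printed one under stated conditions. The argument also gives, in full, Maurer's chain rule and the multi-task bound of Maurer, Pontil and Romera-Paredes.

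## 1 Introduction

*Saliency-regularized deep multi-task learning* (SRDML, [2]) trains a shared representation and one prediction head per task, while keeping the gradients of the heads close. Its main theorem [2, Theorem 2] bounds the excess risk by the Gaussian average of the representation class, a term governed by the regularizer, and a confidence term.

A simple proof faces two obstacles. **(1) The printed statement is false.** The regularizer controls only differences between heads, and the bound omits the cost of learning what the heads have in common. With gradients compared pointwise, its middle term also decays too quickly in the sample size. **(2) The known route uses a deep theorem.** The representation and the heads are fitted to the same data. Their complexities are separated by a chain rule [9], whose proof needs majorizing measures and generic chaining.

This paper addresses both. First, we prove from scratch a comparison inequality that separates the two complexities (Theorem 1). Second, we deduce the corrected bound (Theorem 2), quoting only bounded differences, symmetrization and contraction. Third, we give conditions under which the printed inequality follows (Corollary 1). Finally, two counterexamples show that it fails without such conditions. **We therefore do not prove the printed statement in full generality, because no such proof exists.**

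## 2 Related Work

**Multi-task generalization bounds.** The theorem of [2] is modeled on [10, Theorem 1], which uses Maurer's chain rule [9]. The full argument of [2] is deferred to an external file, which we have not examined. Maurer [9] asked for a proof of the chain rule that avoids majorizing measures and gives smaller constants. A recent proof of the linear case [3, Appendix A] still uses them. Bounding graph-regularized linear classes through the Laplacian spectrum is standard [8, 15], and our treatment of the regularizer adapts that idea.

**Suprema of random processes.** Pathak and Zhivotovskiy [11] and Zadik [16] express the Gaussian average as an integrated least-squares error. Step 1 in our proof of Theorem 1 is a discrete form of their identity. Chaining with an information cost for each link appears in [1], and with random links in [17]. Our use of Jensen's inequality is the Donsker–Varadhan argument familiar from [12, 14].

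The closest work is by Khribch and Chérief-Abdellatif [6]. They observe the maximizer at increasing signal levels and bound the information revealed by the accumulated Bayes risk. This proves Talagrand's comparison inequality for *centered* processes with constant $2e$, which is better than ours in that case. We follow the same strategy with two changes. We use the least-squares estimates both as the chain and as the centers of the reference measure, which removes posterior laws and mutual information. We also allow the increments a drift, which is what the learning bound requires.

## 3 Proposed Method

This section fixes the setting and describes the construction behind our proof.

### 3.1 Problem Formulation

There are $T$ tasks with laws $\mu_1,\dots,\mu_T$ on $\mathcal X\times\mathbb R$. The sample $\mathbf Z=(x_{ti},y_{ti})\sim\prod_t\mu_t^n$ has $N=nT$ points. Let $\mathcal H$ be a class of maps $\mathcal X\to\mathbb R^K$. Let $\mathcal F$ be a class of $L$-Lipschitz $C^1$ functions on $\mathbb R^K$ that vanish at $0$. All norms are Euclidean.

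The tuple of heads $\mathbf f=(f_1,\dots,f_T)$ ranges over a fixed nonempty set $\mathbf F\subseteq\mathcal F^T$. In [2], this set is defined by requiring $\nabla f_t$ and $\nabla f_{t'}$ to be everywhere within $\epsilon_{tt'}$, where $\sum_{t<t'}\epsilon_{tt'}\le\alpha$.

Take a graph on the tasks with symmetric weights $\omega_{tt'}\ge0$ and at least one edge. Let $m$ be its number of components and $\lambda$ the smallest nonzero eigenvalue of its Laplacian. Let $B>0$ satisfy

$$\sum_{t,t'}\omega_{tt'}\|\nabla f_t(z)-\nabla f_{t'}(z)\|^2\le B^2\qquad(\mathbf f\in\mathbf F,\ z\in\mathbb R^K).\tag{1}$$

The same condition for a larger distance, such as $\ell_1$, implies (1).

For $S\subseteq\mathbb R^d$ put $G(S)=\mathbb E\sup_{v\in S}\langle g,v\rangle$, where $g$ is standard Gaussian. Write $h(\mathbf X)=(h(x_{ti}))_{t,i}\in\mathbb R^{KN}$ and

$$G_{\mathcal H}=G(\{h(\mathbf X):h\in\mathcal H\}),\qquad M=\sup_{h\in\mathcal H}\|h(\mathbf X)\|.$$

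Theorem 2 of [2] asserts that, with probability at least $1-\delta$, the excess risk of empirical risk minimization is at most

$$c_1\frac{LG_{\mathcal H}}{nT}+c_2\frac{B\lambda^{-1/2}M}{n\sqrt{nT}}+\sqrt{\frac{8\ln(4/\delta)}{nT}},\tag{2}$$

where $c_1,c_2$ are universal. The letter $L$ also names the Laplacian in [2]. In (2) we read it as the Lipschitz constant, following the appendix of [2].

### 3.2 Motivations

The difficulty lies in a joint supremum over representations and heads. Maximizing over the heads first leaves a process indexed by the representations. Its increments have a drift, reflecting the richness of the heads, and fluctuations that depend only on $L$. The next theorem charges for these separately.

**Theorem 1 (Comparison with drift).** *Let $S\subset\mathbb R^d$ be finite and nonempty, $v_0\in\mathbb R^d$, and $D=\max_{v\in S}\|v-v_0\|$. Let $L>0$ and $R\ge0$. Suppose that real random variables $(\xi_v)_{v\in S\cup\{v_0\}}$ satisfy*

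$$\ln\mathbb E\,e^{\theta(\xi_v-\xi_{v'})}\le\theta R\|v-v'\|+\tfrac12\theta^2L^2\|v-v'\|^2\tag{3}$$

*for all $v,v'$ and all $\theta>0$. Then*

$$\mathbb E\max_{v\in S}(\xi_v-\xi_{v_0})\le28\,L\,G(S)+6\,RD.$$

The proof is in Appendix A.1. Absorbing the drift into a subgaussian constant would give only a multiple of $(L+R)G(S)$. Since $R$ can be of order $L\sqrt T$, that would lose the benefit of sharing a representation.

### 3.3 Objective Function

Let $U$ be a maximizer of $\xi_v$ over $S$, and let $\Pi:\mathbb R^d\to S$ be the nearest-point map. Break ties by a fixed order. Take independent standard Gaussian vectors $g_1,g_2,\dots$, independent of $\xi$. For $s_0>0$ define $V_0=v_0$ and

$$s_k=2^ks_0,\qquad W_k=U+g_k/s_k,\qquad V_k=\Pi(W_k)\qquad(k\ge1).\tag{4}$$

Completing the square shows that $V_k$ maximizes

$$\langle g_k,v-U\rangle-\frac{s_k}{2}\|v-U\|^2\qquad\text{over }v\in S.\tag{5}$$

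The chain $V_0,V_1,\dots$ leads from $v_0$ to $U$. The errors $\mathbb E\|V_k-U\|^2$ control both the lengths of its links and its dependence on $\xi$. Their weighted sum is bounded by telescoping the optimal values of (5).

## 4 Theoretical Analysis

We now state the corrected bound and compare it with earlier ones. The proofs are in the appendix.

### 4.1 Generalization Error Bound

**Assumption 1.** Each loss $\mathcal L_t$ takes values in $[0,1]$ and is 1-Lipschitz in its first argument.

This is the assumption of [10], and the one stated in words in [2]. The accompanying formula $\mathcal L(y,y')\le y$ in [2] cannot hold for $y<0$, and we treat it as a misprint.

**Definition 1 (Excess risk).** For $a=(h,\mathbf f)\in\mathcal H\times\mathbf F$, let

$$\mathcal E(a)=\frac1T\sum_t\mathbb E_{\mu_t}\mathcal L_t(f_t(h(x)),y),\qquad\hat{\mathcal E}(a)=\frac1N\sum_{t,i}\mathcal L_t(f_t(h(x_{ti})),y_{ti}).$$

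Let $a^*$ minimize $\mathcal E$ and $\hat a$ minimize $\hat{\mathcal E}$. The excess risk is $\mathcal E(\hat a)-\mathcal E(a^*)$. As usual, we assume that these minimizers exist and that suprema are measurable.

**Definition 2 (Head complexity).** With independent uniform signs $\sigma_{ti}$, let

$$R=\sup_{v\ne v'\in(\mathbb R^K)^N}\frac1{\|v-v'\|}\,\mathbb E\sup_{\mathbf f\in\mathbf F}\sum_{t,i}\sigma_{ti}\big(f_t(v_{ti})-f_t(v'_{ti})\big).$$

This is the Rademacher form of a quantity from [9]. Also let

$$p=\min\big\{N,\ \dim\operatorname{span}\{\partial_kf:f\in\mathcal F,\ 1\le k\le K\}\big\}.$$

Linear heads have $p\le1$ for every $K$.

**Theorem 2 (Generalization error).** *Under Assumption 1, for $0<\delta<1$, with probability at least $1-\delta$,*

$$\mathcal E(\hat a)-\mathcal E(a^*)\le56\frac{LG_{\mathcal H}}{nT}+12\frac{RM}{nT}+\sqrt{\frac{8\ln(1/\delta)}{nT}}.\tag{6}$$

*Moreover, for all $\omega$ and $B$ satisfying (1),*

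$$R\le\sqrt p\,\Big(L\sqrt m+\frac B{\sqrt{2\lambda}}\Big).\tag{7}$$

We make three remarks. **1).** A smaller $B$ gives a smaller bound, so the qualitative conclusion of [2] survives. **2).** The term $L\sqrt{mp}$ pays for the mean head of each component, which the regularizer does not see. For very rich heads (7) makes the bound vacuous, and Section 5.1 shows that this is unavoidable. **3).** The event (6) does not involve $\omega$. The weights may therefore be learned, provided (1) holds over all of $\mathbf F$.

### 4.2 Relation with Other Bounds

**The printed inequality.** Theorem 2 implies (2) in the following cases.

**Corollary 1.** *On the event (6), the following hold.*

*(a) If $np\le T$ and $\sqrt{mp}\,M\le\sqrt{2\pi}\,G_{\mathcal H}$, the excess risk is at most (2) with $c_1=87$ and $c_2=9$.*

*(b) If the heads are linear, the graph is connected and $0\in\mathcal H$, then for all $n$ and $T$ the excess risk is at most*

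$$87\frac{LG_{\mathcal H}}{nT}+9\frac{B\lambda^{-1/2}M}{nT}+\sqrt{\frac{8\ln(1/\delta)}{nT}}.\tag{8}$$

The bound (8) implies (2) when $n\le T$. One could instead read the gradients in the definition of $B$ in [2] as stacked over $n$ sample points. For linear heads this multiplies $B$ by $\sqrt n$, and (8) then implies (2) for all $n$ and $T$.

**The chain rule and unregularized multi-task learning.** Both results behind [2] follow without loss of generality. Part (a) below answers the question in [9].

**Corollary 2.** *(a) ([9, Theorem 2].) Let $S\subset\mathbb R^d$ be finite, $v_0\in S$, and let $F$ be a finite class of $L$-Lipschitz maps $S\to\mathbb R^{d'}$. Suppose $\mathbb E\max_{f\in F}\langle g,f(v)-f(v')\rangle\le R_g\|v-v'\|$ on $S$, with $R_g\ge0$. Then*

$$G(F(S))\le28\,L\,G(S)+6R_g\operatorname{diam}(S)+G(F(v_0)).$$

*(b) ([10, Theorem 1].) Suppose $\mathbb E\sup_{f\in\mathcal F}\sum_{i=1}^ng_i(f(v_i)-f(v_i'))\le Q\|v-v'\|$ on $(\mathbb R^K)^n$, where the $g_i$ are independent standard normal variables. Then (6) holds with middle term $16\,QM/(n\sqrt T)$. The heads need not be differentiable.*

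## 5 Counterexamples

Both examples use a connected graph, $L=1$, $\delta=1/4$, $\mathcal H=\{0,\mathrm{id}\}$ and inputs of norm one. Hence $M=\sqrt N$ and $G_{\mathcal H}=\sqrt{N/(2\pi)}$.

### 5.1 The Common Head Has a Cost

Take $T=2$, $\omega_{12}=1$ and $\alpha=0$. The two heads then coincide, so $B=1$ is admissible however the gradients are compared. Thus (2) is $O(n^{-1/2})$.

Let $K=2N$, and let $\mathcal F$ consist of all 1-Lipschitz $C^1$ functions vanishing at $0$. Use the loss $\min\{1,|u-y|\}$. Given $b\in\{0,1\}^K$, each task draws a uniform index $k$ and outputs the basis vector $\mathbf e_k$ with label $b_k/2$. Consider

$$f_b(z)=\frac{\sum_kb_kz_k^2}{1+\|z\|^2},\qquad\partial_kf_b(z)=\frac{2z_k(b_k-f_b(z))}{1+\|z\|^2}.$$

Since $0\le f_b\le1$, we have $\|\nabla f_b(z)\|\le2\|z\|/(1+\|z\|^2)\le1$. So $f_b\in\mathcal F$, and it has zero risk.

Fix any rule for selecting $\hat a$, and draw $b$ uniformly. Given the sample, at least $N$ indices are unseen, and their bits are independent and fair. At each unseen index, one of the two possible labels is at distance at least $1/4$ from the prediction. With probability at least $1/2$, that label is the true one for at least half of the unseen indices. Hence, for some fixed $b$, with probability at least $1/2$,

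$$\mathcal E(\hat a)-\mathcal E(a^*)\ge\frac14\cdot\frac{N/2}{2N}=\frac1{16}.$$

For large $n$ this contradicts (2), whatever the constants $c_1,c_2$.

### 5.2 The Denominator Fails for Linear Heads

Take $K=1$, heads $z\mapsto wz$ with $|w|\le1$, and slacks large enough that $\mathbf F=\mathcal F^T$. Let $n$ be odd and $T=\lceil\sqrt n\,\rceil$. The complete graph with unit weights has $\lambda=T$, and $B=2T$ satisfies (1). Thus (2) is $O(n^{-3/4})$.

Let every input equal $1$, and let the labels be $\pm1$ with mean $n^{-1/2}$. Use the loss $\min\{1,|u-y|/2\}$, which equals $(1-uy)/2$ for $|u|\le1$. The empirical minimizer has $h=\mathrm{id}$ and sets $w_t$ to the majority label of task $t$. Its excess risk is $n^{-1/2}$ times the fraction of tasks with $w_t=-1$.

By the central limit theorem, $\mathbb P(w_t=-1)\to\mathbb P(g<-1)>0.15$. The tasks are independent, so the excess risk exceeds $0.1\,n^{-1/2}$ with probability tending to one. This again contradicts (2). The middle term of (8) equals $18\,n^{-1/2}$ here, so (8) has the correct order.

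## 6 Conclusion

The SRDML bound needs a term for the common part of the heads and a different normalization of the regularizer term. With these changes it holds for arbitrary representation classes and nonlinear heads. A chain of nearest points to noisy copies of the maximizer replaces the majorizing measure theorem, both here and in Maurer's chain rule.

## References

[1] A. R. Asadi, E. Abbe, S. Verdú. Chaining mutual information and tightening generalization bounds. NeurIPS, 2018.

[2] G. Bai, L. Zhao. Saliency-regularized deep multi-task learning. KDD, 2022. arXiv:2207.01117.

[3] W. Bednorz, R. Martynek, R. Meller. A Gaussian chain rule proof of the Banach space Hanson–Wright bound. arXiv:2609.23147, 2026.

[4] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities.* Oxford University Press, 2013.

[5] C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

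[6] E. M. Khribch, B.-E. Chérief-Abdellatif. Information, estimation and the sub-Gaussian comparison theorem. arXiv:2612.31552, 2026.

[7] M. Ledoux, M. Talagrand. *Probability in Banach Spaces.* Springer, 1991.

[8] A. Maurer. The Rademacher complexity of linear transformation classes. COLT, 2006.

[9] A. Maurer. A chain rule for the expected suprema of Gaussian processes. ALT, 2014. arXiv:1411.2635.

[10] A. Maurer, M. Pontil, B. Romera-Paredes. The benefit of multitask representation learning. *JMLR* 17, 2016.

[11] R. Pathak, N. Zhivotovskiy. Gaussian width of convex sets via integral decompositions, projections, and the distribution of intrinsic volumes. arXiv:2603.02714, 2026.

[12] D. Russo, J. Zou. Controlling bias in adaptive data analysis using information theory. AISTATS, 2016.

[13] S. Shalev-Shwartz, S. Ben-David. *Understanding Machine Learning.* Cambridge University Press, 2014.

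[14] A. Xu, M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. NeurIPS, 2017.

[15] N. Yousefi et al. Local Rademacher complexity-based learning guarantees for multi-task learning. *JMLR* 19, 2018.

[16] I. Zadik. A Bayesian proof and interpretation of Talagrand's majorizing measure theorem. arXiv:2605.30321, 2026.

[17] R. Zhou, C. Tian, T. Liu. Stochastic chaining and strengthened information-theoretic generalization bounds. arXiv:2201.12192, 2022.

# Appendix

## A Theoretical Proof

### A.1 Proof of Theorem 1

Subtract $\xi_{v_0}$ from every $\xi_v$, and divide $\xi$ and $R$ by $L$. We may thus assume $\xi_{v_0}=0$ and $L=1$. By (3), every $\xi_v$ is integrable. Using $ab\le(a^2+b^2)/2$ in (3) gives

$$\mathbb E\exp\big(\theta(\xi_v-\xi_{v'})-\theta^2\|v-v'\|^2\big)\le e^{R^2/2}.\tag{9}$$

Take the chain (4), and put $e_k=\mathbb E\|V_k-U\|^2$.

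**Step 1: The errors telescope.** With $g$ standard Gaussian and independent of $U$, let

$$\psi(s)=\mathbb E\max_{v\in S}\Big\{\langle g,v-U\rangle-\frac s2\|v-U\|^2\Big\}.$$

Choosing $v=U$ gives $\psi(s)\ge0$, and dropping the penalty gives $\psi(s)\le G(S)$. Insert the maximizer $V_k$ of (5) into the objective with parameter $s_{k-1}=s_k/2$. This gives $\psi(s_{k-1})\ge\psi(s_k)+s_ke_k/4$ for $k\ge1$. Summing, and using $e_0\le D^2$,

$$\Gamma:=\sum_{k\ge0}s_ke_k\le4G(S)+s_0D^2.\tag{10}$$

**Step 2: One link.** Let $\varphi_j$ be the density of $g_j/s_j$, and set

$$\rho_k=\prod_{j=1}^k\frac{\varphi_j(W_j-V_{j-1})}{\varphi_j(W_j-U)}.$$

Given $\xi$, the denominator is the density of $(W_1,\dots,W_k)$. Reweighting by $\rho_k$ replaces this density by

$$\varphi_1(w_1-v_0)\prod_{j=2}^k\varphi_j\big(w_j-\Pi(w_{j-1})\big).$$

This is a probability density, as one sees by integrating out $w_k,\dots,w_1$ in turn, and it does not involve $\xi$. So under the reweighted measure, $\xi$ keeps its law and is independent of $(V_{k-1},V_k)$. Conditioning on this pair and applying (9),

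$$\mathbb E\Big[\rho_k\exp\big(\theta(\xi_{V_k}-\xi_{V_{k-1}})-\theta^2\|V_k-V_{k-1}\|^2\big)\Big]\le e^{R^2/2}.$$

Jensen's inequality under the original measure yields

$$\theta\,\mathbb E(\xi_{V_k}-\xi_{V_{k-1}})\le\theta^2\,\mathbb E\|V_k-V_{k-1}\|^2-\mathbb E\ln\rho_k+R^2/2.$$

Now $\mathbb E\|V_k-V_{k-1}\|^2\le2(e_k+e_{k-1})$. Also $g_j$ is independent of $(U,V_{j-1})$, so

$$-\mathbb E\ln\rho_k=\sum_{j=1}^k\mathbb E\Big[s_j\langle g_j,U-V_{j-1}\rangle+\frac{s_j^2}2\|U-V_{j-1}\|^2\Big]=2\sum_{j=0}^{k-1}s_j^2e_j.$$

Taking $\theta=s_{k-1}$, we obtain

$$\mathbb E(\xi_{V_k}-\xi_{V_{k-1}})\le\big(s_ke_k+2s_{k-1}e_{k-1}\big)+\frac2{s_{k-1}}\sum_{j=0}^{k-1}s_j^2e_j+\frac{R^2}{2s_{k-1}}.\tag{11}$$

**Step 3: Summation.** By (10), $e_k\to0$. Since $S$ is finite, $\mathbb P(V_k\ne U)\to0$, and therefore $\mathbb E\xi_{V_k}\to\mathbb E\xi_U$. Sum (11) over $k\ge1$, using $\sum_{k>j}1/s_{k-1}=2/s_j$:

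$$\mathbb E\xi_U\le3\Gamma+4\Gamma+\frac{R^2}{s_0}\le28\,G(S)+7s_0D^2+\frac{R^2}{s_0}.$$

The infimum of the last two terms over $s_0>0$ is $2\sqrt7\,RD\le6RD$. ∎

### A.2 Proof of Theorem 2

We use three textbook facts. In them, $Z_1,\dots,Z_N$ are independent, and the $\sigma_r$ are independent uniform signs, independent of the $Z_r$.

- **Bounded differences** ([5]; [4, §6.1]). If changing $Z_r$ changes $\Phi(Z_1,\dots,Z_N)$ by at most $c_r$, then $\ln\mathbb Ee^{\theta(\Phi-\mathbb E\Phi)}\le\theta^2\sum_rc_r^2/8$. Consequently $\mathbb P(\Phi-\mathbb E\Phi>u)\le\exp(-2u^2/\sum_rc_r^2)$ for $u>0$.
- **Symmetrization** ([4, §11.3]). For uniformly bounded functions $\ell_{a,r}$, we have $\mathbb E\sup_a\sum_r\big(\mathbb E\ell_{a,r}(Z_r)-\ell_{a,r}(Z_r)\big)\le2\,\mathbb E\sup_a\sum_r\sigma_r\ell_{a,r}(Z_r)$.
- **Contraction** ([7]; in this form [13, Lemma 26.9]). For bounded $A\subset\mathbb R^N$ and 1-Lipschitz $\phi_r:\mathbb R\to\mathbb R$, we have $\mathbb E\sup_{a\in A}\sum_r\sigma_r\phi_r(a_r)\le\mathbb E\sup_{a\in A}\sum_r\sigma_ra_r$.

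**Proof of (6).** Define

$$\mathfrak R(\mathbf Z)=\mathbb E_\sigma\sup_{h,\mathbf f}\sum_{t,i}\sigma_{ti}\mathcal L_t(f_t(h(x_{ti})),y_{ti}),$$

$$\Phi(\mathbf Z)=\sup_a(\mathcal E-\hat{\mathcal E})(a)+(\hat{\mathcal E}-\mathcal E)(a^*)-\frac2N\mathfrak R(\mathbf Z).$$

Since $\hat{\mathcal E}(\hat a)\le\hat{\mathcal E}(a^*)$, the excess risk is at most $\Phi+2\mathfrak R/N$. Symmetrization gives $\mathbb E\Phi\le0$. Changing one observation changes $\Phi$ by at most $4/N$. Hence $\Phi\le\sqrt{8\ln(1/\delta)/N}$ with probability at least $1-\delta$.

It remains to show that $\mathfrak R\le28LG_{\mathcal H}+6RM$ for every sample. We may assume $M<\infty$, since otherwise $G_{\mathcal H}=\infty$. For $v\in(\mathbb R^K)^N$ put

$$\xi_v=\sup_{\mathbf f\in\mathbf F}\sum_{t,i}\sigma_{ti}f_t(v_{ti}).$$

Then $\xi_0=0$, and contraction gives $\mathfrak R\le\mathbb E_\sigma\sup_h\xi_{h(\mathbf X)}$. Moreover,

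$$\xi_v-\xi_{v'}\le\sup_{\mathbf f\in\mathbf F}\sum_{t,i}\sigma_{ti}\big(f_t(v_{ti})-f_t(v'_{ti})\big).$$

The right side has mean at most $R\|v-v'\|$. Flipping $\sigma_{ti}$ changes it by at most $2L\|v_{ti}-v'_{ti}\|$. So bounded differences gives (3).

Theorem 1 with $v_0=0$ now yields $\mathbb E\max_{v\in S}\xi_v\le28LG_{\mathcal H}+6RM$ for each finite nonempty $S\subseteq\{h(\mathbf X):h\in\mathcal H\}$. Since $\sigma$ takes finitely many values, the supremum of the left side over such $S$ is $\mathbb E_\sigma\sup_h\xi_{h(\mathbf X)}$. ∎

For (7) we need one consequence of the Cauchy–Schwarz inequality.

**Lemma 1.** *Let $\mathcal U$ be a nonempty set of tuples $(u_1,\dots,u_J)$ of functions in $\operatorname{span}\mathcal F$. Suppose that each tuple satisfies $\sum_j\|\nabla u_j(z)\|^2\le\beta^2$ for all $z$, where $\beta\ge0$. Then for any indices $j(1),\dots,j(N)$ and any $v,v'\in(\mathbb R^K)^N$,*

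$$\mathbb E\sup_{u\in\mathcal U}\sum_{r=1}^N\sigma_r\big(u_{j(r)}(v_r)-u_{j(r)}(v'_r)\big)\le\beta\sqrt p\,\|v-v'\|.$$

*Proof.* Put $d_r=v_r-v'_r$. Discard the indices with $d_r=0$, and assume that some remain. Each $u_j$ is $\beta$-Lipschitz, so the sum is at most $\beta\sum_r\|d_r\|\le\beta\sqrt N\|d\|$. This settles the case $p=N$.

Otherwise, let $\nu_r$ be the uniform law on the segment $[v'_r,v_r]$, and let $\nu=\sum_r\|d_r\|^2\nu_r/\|d\|^2$. Choose an orthonormal basis $(\phi_l)$ for the span in $L^2(\nu)$ of all partial derivatives of members of $\mathcal F$. It has at most $p$ elements. Write $\nabla u_j=\sum_lc_{jl}\phi_l$ $\nu$-almost everywhere, with $c_{jl}\in\mathbb R^K$. Integrating the hypothesis against $\nu$ gives $\sum_{j,l}\|c_{jl}\|^2\le\beta^2$.

Since $u_j(v_r)-u_j(v'_r)=\int\langle\nabla u_j,d_r\rangle\,d\nu_r$, the sum in the lemma equals

$$\sum_{j,l}\langle c_{jl},\zeta_{jl}\rangle,\qquad\text{where }\ \zeta_{jl}=\sum_{r:\,j(r)=j}\sigma_rd_r\int\phi_l\,d\nu_r.$$

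It is therefore at most $\beta\|\zeta\|$, and $\zeta$ does not depend on $u$. Finally,

$$\mathbb E\|\zeta\|^2=\sum_{r,l}\|d_r\|^2\Big(\int\phi_l\,d\nu_r\Big)^2\le\|d\|^2\sum_l\int\phi_l^2\,d\nu\le p\|d\|^2.\qquad∎$$

**Proof of (7).** Write $f_t=\bar f_{C(t)}+u_t$, where $C(t)$ is the component of task $t$ and $\bar f_C$ is the mean of the heads in $C$. Then $\sum_C\|\nabla\bar f_C(z)\|^2\le mL^2$.

Fix $z$ and $k$. The vector $q=(\partial_ku_t(z))_t$ sums to zero on each component, so it is orthogonal to the kernel of the Laplacian $\Lambda$. Hence

$$2\lambda\|q\|^2\le2q^\top\Lambda q=\sum_{t,t'}\omega_{tt'}\big(\partial_kf_t(z)-\partial_kf_{t'}(z)\big)^2.$$

Summing over $k$ and using (1) gives $\sum_t\|\nabla u_t(z)\|^2\le B^2/(2\lambda)$. Apply Lemma 1 to the tuples $(\bar f_C)_C$ with $\beta=L\sqrt m$, and to the tuples $(u_t)_t$ with $\beta=B/\sqrt{2\lambda}$. Adding the two bounds gives (7). ∎

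### A.3 Proofs for Section 4.2

**Proof of Corollary 1.** Insert (7) into (6), and suppose that $\sqrt{mp}\,M\le\sqrt{2\pi}\,G_{\mathcal H}$. The terms containing $L$ total at most $(56+12\sqrt{2\pi})LG_{\mathcal H}/N\le87LG_{\mathcal H}/N$. The term containing $B$ is at most $9\sqrt p\,B\lambda^{-1/2}M/N$.

Part (a) now follows from $\sqrt p\le\sqrt{T/n}$. In part (b) we have $m=1$ and $p\le1$. The supposition holds because $0\in\mathcal H$ gives, for every $h$,

$$G_{\mathcal H}\ge\mathbb E\max\{0,\langle g,h(\mathbf X)\rangle\}=\|h(\mathbf X)\|/\sqrt{2\pi}.\qquad∎$$

**Proof of Corollary 2.** (a) Put $\xi_v=\max_f\langle g,f(v)\rangle$. Then $\xi_v-\xi_{v'}\le\max_f\langle g,f(v)-f(v')\rangle$. The right side has mean at most $R_g\|v-v'\|$ and is $L\|v-v'\|$-Lipschitz in $g$. Gaussian concentration [4, Theorem 5.5] states that $\ln\mathbb Ee^{\theta(\Phi(g)-\mathbb E\Phi(g))}\le\theta^2\beta^2/2$ for $\beta$-Lipschitz $\Phi$. So (3) holds with $R=R_g$, and Theorem 1 applies.

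(b) Writing $g_i=\sigma_i|g_i|$ and applying Jensen's inequality bounds a Rademacher average by $\sqrt{\pi/2}$ times the Gaussian one. Split the supremum in Definition 2 over the tasks, and use $\sum_t\|v_t-v'_t\|\le\sqrt T\|v-v'\|$. This gives $R\le Q\sqrt{\pi T/2}$. Since $12\sqrt{\pi/2}<16$, the claim follows from (6), whose proof did not use differentiability. ∎
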